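# Trading Parameters for Components in Models of Approval Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many components a mixture of $t$-parameter independent approval models (IAMs) needs in order to imitate a single, worst-case full IAM over $m$ candidates. For a fixed total variation error and each $t\ge 2$, the answer is $\exp(\Theta(m/t^2))$, up to a constant factor. For resampling models ($t=2$) it is $2^{m-o(m)}$. The leading constant in the exponent undergoes a phase transition: it is $\pi^2/12$ for $1\ll t\ll m^{2/5}$ and $\pi^2/24$ for $m^{2/5}\ll t\ll m^{1/2}$. We also find the asymptotic worst-case loss of log-likelihood for smaller mixtures. It follows one explicit curve for $1\ll t\ll m^{1/3}$ and another one for $m^{1/3}\ll t\ll m^{1/2}$. Our lower bounds apply to every learning algorithm that outputs such mixtures.

## 1 Introduction

Our aim is to determine how far one can improve simple probabilistic models of approval elections by mixing them. We give explicit examples on which mixing is of little use until the number of components becomes exponential, and we construct mixtures that match these lower bounds.

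In an independent approval model (IAM), a voter approves each of the $m$ candidates independently, with a probability that depends on the candidate. A *$t$-parameter IAM* uses at most $t$ distinct probabilities, whereas a *full IAM* is unrestricted. The case $t=2$ is the resampling model of Szufa et al. [15], which includes the Hamming noise model. Faliszewski et al. [4] show how to learn the best $t$-parameter IAM for a given election, and then strengthen their models in two ways: by increasing $t$, and by mixing $K$ components. They observe that resampling models take much less information to specify than full IAMs, and that mixtures fit real-life elections notably better than single components do. We ask for the rate of exchange between $t$ and $K$. In other words, if the votes come from one full IAM, how close can a mixture of $K$ $t$-parameter IAMs get? Each component may choose its own probabilities and its own grouping of the candidates.

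The answer is governed by the quantity

$$D=\frac{\pi^2m}{24t^2}.$$

The following table gives our main results. All entries are worst-case values over full IAMs, accurate up to $o(D)$.

| Range of $t$ | $\ln K$ needed for a fixed total variation error | Log-likelihood lost per voter if $\ln K=\rho D$ |
|---|---|---|
| $1\ll t\ll m^{1/3}$ | $2D$ | $(1-3(\rho/2)^{2/3}+\rho)D$, for $\rho\le2$ |
| $m^{1/3}\ll t\ll m^{2/5}$ | $2D$ | $(1-\sqrt\rho)^2D$, for $\rho\le1$ |
| $m^{2/5}\ll t\ll m^{1/2}$ | $D$ | $(1-\sqrt\rho)^2D$, for $\rho\le1$ |

For $t\gg m^{1/2}$, one component suffices. In the ranges from the table we also find the thresholds for the voter-anonymous Hamming distance of [4], in the limit of many voters. Further, we show that resampling mixtures need $2^{m-o(m)}$ components to imitate a certain 3-parameter IAM. On the exponential scale, this is as many as listing all possible votes.

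These results have two consequences. First, they limit what better learning algorithms can achieve, because they do not depend on running time or on the amount of data. For example, there is a (synthetic) full IAM with 200 candidates for which every mixture of four resampling models loses over 8 nats of log-likelihood per voter. Reaching total variation distance $1/2$ from this IAM takes over 5,000 such components. Second, the choice of evaluation metric matters. In the middle range of the table, $e^{1.5D}$ components remove all but a vanishing fraction of the worst-case loss of log-likelihood. Yet, for our example, a single vote distinguishes every mixture of this size from the truth with probability tending to one.

**Related Work.** The single-component problem is one of scalar quantization, and $D$ is the value suggested by classic high-resolution theory (see the survey of Gray and Neuhoff [5]). Kartowsky and Tal [8] prove tight bounds of order $1/t^2$ for the closely related tasks of degrading and upgrading binary-input channels. Zhao and Li [18] recently improved the constants for symmetric channels, using angular grids and unbiased rounding, as we do. These bounds concern quantization with one set of $t$ levels.

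Approximating a product distribution with a small mixture is the subject of channel resolvability, which goes back to Wyner [16] and to Han and Verdú [6]. Our upper bounds use their random sampling method, in a form close to Lemma 1 of Yu and Tan [17]. The standard resolvability formulas concern a fixed input alphabet. In our problem each component picks its own alphabet, of size growing with $m$, and this is the source of both transitions. The two roundings that we use, randomized rounding and subtractive dithering [13], are classic; Ben-Basat et al. [2] compare them. The use of a quadratic test against a second-moment bound comes from nonparametric testing [7]. More distantly, Ma et al. [9] bound the sizes of approximating Gaussian mixtures, and Austin [1] approximates distributions with mixtures of unrestricted product measures. We are not aware of earlier bounds on the tradeoff between $t$ and $K$.

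## 2 Preliminaries

We write $a\ll b$ if $a/b\to0$. By $|x|$ we mean the Euclidean norm of a vector $x$.

**Elections and Their Models.** A vote is a vector in $\{0,1\}^m$, an election is a collection of votes, and $\mathrm{ham}$ is the Hamming distance. For $p\in[0,1]^m$, $\mathrm{IAM}(p)$ is the distribution of a vote whose entries are independent and have means $p_1,\dots,p_m$. By a *$(K,t)$-mixture* we mean a convex combination of at most $K$ $t$-parameter IAMs.

**Comparing the Models.** For distributions $P$ and $Q$ over votes, we use three measures:

1. The total variation distance, $\mathrm{TV}(P,Q)=1-\sum_x\min(P(x),Q(x))$.
2. The divergence $\mathrm{KL}(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$. This is the expected log-likelihood per voter that we lose by using $Q$ instead of $P$ on a fresh election drawn from $P$.
3. The distance $W(P,Q)$, the minimum of $\mathbb E\,\mathrm{ham}(X,Y)$ over all couplings of $X\sim P$ and $Y\sim Q$.

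For $\varepsilon\in(0,1)$, let $\mathrm{size}_\varepsilon(m,t)$ be the least $K$ such that every full IAM is within total variation distance $\varepsilon$ of some $(K,t)$-mixture. With $P$ ranging over full IAMs and $Q$ over $(K,t)$-mixtures, let

$$\mathrm{loss}(m,t,K)=\sup_P\inf_Q\mathrm{KL}(P\|Q),\qquad \mathrm{dist}(m,t,K)=\sup_P\inf_QW(P,Q).$$

**Remark 2.1.** The voter-anonymous Hamming distance of two $n$-voter elections [4] is the average Hamming distance in an optimal matching of their votes. If the elections are drawn from $P$ and $Q$, then a uniformly random matched pair is a coupling of $P$ and $Q$. So the expected distance is at least $W(P,Q)$ for every $n$. By the law of large numbers, it tends to $W(P,Q)$ as $n$ grows.

**Angles.** The *angle* of a probability $p$ is $\theta(p)=2\arcsin\sqrt p\in[0,\pi]$. Its derivative is $1/\sigma(p)$, where $\sigma(p)=\sqrt{p(1-p)}$. Let $d(a\|b)$ be the KL divergence between Bernoulli distributions with means $a$ and $b$. If $p$ is bounded away from $0$ and $1$, and $a,b=p+o(1)$, then Taylor's formula gives

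$$|\theta(a)-\theta(b)|=(1+o(1))\frac{|a-b|}{\sigma(p)},\qquad d(a\|b)=(1+o(1))\frac{(a-b)^2}{2\sigma(p)^2}.\tag{1}$$

Our main example is the *evenly spread IAM*, in which the probability of candidate $j$ has angle $\pi(j-\frac12)/m$.

**Tools.** We use the basic properties of KL [12]: the chain rule, joint convexity, the Donsker–Varadhan inequality, and the bounds $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. We also need the following facts.

- **(F1)** If $\nu$ has means $\mu_1,\dots,\mu_m$, then $\mathrm{KL}(\nu\|\mathrm{IAM}(q))\ge\sum_jd(\mu_j\|q_j)\ge2|\mu-q|^2$.
- **(F2)** If $P$ is an IAM, then $W(P,Q)\le\sqrt{m\,\mathrm{KL}(Q\|P)/2}$ for every $Q$ (Marton [10, 11]).
- **(F3)** If $X$ is drawn from an IAM and $F\colon[0,1]^m\to\mathbb R$ is convex and $\ell$-Lipschitz, then $\mathbb P(F(X)>\mathbb EF(X)+\ell s)\le e^{-s^2/2}$ for all $s>0$. This is a form of Talagrand's inequality [14]; see [3, Theorem 6.10].

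## 3 Bounds for Every Number of Parameters

### 3.1 The Order of Growth

We start with bounds that are not sharp, but that hold without asymptotic assumptions.

**Theorem 3.1.** *For all $m,K\ge1$, $t\ge2$, and $\varepsilon\in(0,1)$, we have*

$$(1-\varepsilon)^2e^{D/2-1/4}\le\mathrm{size}_\varepsilon(m,t)\le\big\lceil\varepsilon^{-2}e^{\pi^2m/(t-1)^2}\big\rceil,$$

$$D/2-\ln K-1/4\le\mathrm{loss}(m,t,K)\le24D.$$

The numbers in the introduction come from taking $m=200$ and $t=2$. For the upper bounds, we round the probabilities to a grid of angles.

**Lemma 3.2.** *Let $P=\mathrm{IAM}(p)$, where the angles of all $p_j$ lie in a union of $n$ subintervals of $[0,\pi]$, each of length at most $g$.*

*(a) There is an $n$-parameter IAM $Q$ with $\mathrm{KL}(P\|Q)\le mg^2$.*

*(b) For each $K$, there is a mixture $Q$ of $K$ IAMs, whose angles are all endpoints of these intervals, with $\mathrm{KL}(Q\|P)\le e^{mg^2}/K$.*

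*Proof.* Let $a<b$ be the probabilities at the ends of an interval that contains $\theta(p_j)$. We have

$$b-a=\sin\tfrac{\theta(b)-\theta(a)}2\cdot\Big(\sqrt{b(1-a)}+\sqrt{a(1-b)}\Big)\le g\sqrt{b(1-a)}.$$

For (a), take $q_j=(a+b)/2$. Then $(p_j-q_j)^2\le(b-a)^2/4$ and $q_j(1-q_j)\ge b(1-a)/4$. As $\mathrm{KL}\le\chi^2$, we get $d(p_j\|q_j)\le g^2$.

For (b), round each $p_j$ independently to $r_j\in\{a,b\}$ so that $\mathbb Er_j=p_j$. Probabilities $0$ and $1$ stay unchanged, and we disregard such candidates. For the other ones,

$$\frac{\mathrm{Var}(r_j)}{\sigma(p_j)^2}=\frac{p_j-a}{p_j}\cdot\frac{b-p_j}{1-p_j}\le\frac{(b-a)^2}{b(1-a)}\le g^2.$$

Thus $R=\mathrm{IAM}(r)$ satisfies $\mathbb ER(x)=P(x)$ and $\mathbb E\sum_xR(x)^2/P(x)\le(1+g^2)^m$. The average $Q$ of $K$ independent copies of $R$ has $\mathbb E\chi^2(Q\|P)\le e^{mg^2}/K$, and so some outcome is as required. ∎

*Proof of Theorem 3.1.* The upper bounds follow from Lemma 3.2, by splitting $[0,\pi]$ into $t-1$ and into $t$ equal intervals, respectively.

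For the lower bounds, let $P=\mathrm{IAM}(p)$ be evenly spread and let $Q=\sum_k\alpha_kQ_k$ be a $(K,t)$-mixture. Consider a component $Q_k=\mathrm{IAM}(q)$, with groups of sizes $n_1,\dots,n_t$, and put $\Delta_j=\theta(p_j)-\theta(q_j)$. The sum of squared distances from $n$ distinct integers to any real number is at least $(n^3-n)/12$. Since $\sum_in_i^3\ge m^3/t^2$, we have

$$\sum_j\Delta_j^2\ge\frac{\pi^2}{12m^2}\sum_i(n_i^3-n_i)\ge2D-1.$$

Hence $\sum_x\sqrt{P(x)Q_k(x)}=\prod_j\cos(\Delta_j/2)\le e^{-\sum_j\Delta_j^2/8}\le e^{-D/4+1/8}$. As $\sum_k\sqrt{\alpha_k}\le\sqrt K$, we obtain

$$B:=\sum_x\sqrt{P(x)Q(x)}\le\sqrt K\,e^{-D/4+1/8}.$$

It remains to note that $1-\mathrm{TV}(P,Q)\le B$ and, by Jensen's inequality, $\mathrm{KL}(P\|Q)\ge-2\ln B$. ∎

### 3.2 Resampling and Hamming Models

Every distribution is a $(2^m,2)$-mixture, with one deterministic component per vote. One cannot do much better.

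**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$. For all large $m$, there is a 3-parameter IAM such that every $(K,2)$-mixture within total variation distance $\varepsilon$ of it has $K\ge2^{m-O(\sqrt{m\ln m})}$.*

*Proof.* Let $a=\lceil\sqrt{m\ln m}\,\rceil$. In our IAM $P$, there are $a$ candidates that are always approved, $a$ that are never approved, and the rest have probability $1/2$. Put $\gamma=(1-\varepsilon)/3$ and $r=m\ln(1/\gamma)/(a\gamma)$.

Consider a component of a $(K,2)$-mixture $Q$, with probabilities $q_1\ge q_2$. Let $s=1-q_1+q_2$, and let the *central vote* approve the candidates from the first group. The component generates a vote from the support of $P$ with probability at most $q_1^a(1-q_2)^a\le e^{-as}$. If $s\ge\ln(1/\gamma)/a$, then this is at most $\gamma$. Otherwise, the expected distance from the central vote is at most $ms\le\gamma r$, so the distance exceeds $r$ with probability at most $\gamma$.

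Let $A$ consist of the votes that lie outside the support of $P$ or within distance $r$ of some central vote. We have shown that $Q(A)\ge1-\gamma$, whereas $P(A)\le K(m+1)^r2^{2a-m}$. If $\mathrm{TV}(P,Q)\le\varepsilon$, then $P(A)\ge2\gamma$. This gives the bound, as both $a$ and $r\ln(m+1)$ are $O(\sqrt{m\ln m})$. ∎

## 4 Sharp Bounds

From now on we assume that $1\ll t\ll\sqrt m$. We put $h=\pi/t$, so that $h\to0$ and $D=mh^2/24\to\infty$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Then*

$$\ln\mathrm{size}_\varepsilon(m,t)=\begin{cases}(2+o(1))D&\text{if }1\ll t\ll m^{2/5},\\(1+o(1))D&\text{if }m^{2/5}\ll t\ll m^{1/2}.\end{cases}$$

**Theorem 4.2.** *Let $\ln K=(\rho+o(1))D$ for a fixed $\rho\ge0$.*

*(a) If $1\ll t\ll m^{1/3}$, then $\mathrm{loss}(m,t,K)/D$ tends to $1-3(\rho/2)^{2/3}+\rho$ for $\rho\le2$, and to $0$ for $\rho>2$.*

*(b) If $m^{1/3}\ll t\ll m^{1/2}$, then it tends to $(1-\sqrt\rho)^2$ for $\rho\le1$, and to $0$ for $\rho>1$.*

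**Theorem 4.3.** *Let $K$ be as in Theorem 4.2. Put $\rho^*=2$ in its case (a) and $\rho^*=1$ in its case (b). Then $\mathrm{dist}(m,t,K)$ is $\Theta(m/t)$ for $\rho<\rho^*$, and it is $o(m/t)$ for $\rho>\rho^*$.*

Intuitively, rounding at random to a fixed grid of step $h$ gives mean squared error $h^2/6$, while rounding to the nearest point of a randomly shifted grid gives $h^2/12$. These correspond to $2D$ and $D$. The second method is cheaper, but it correlates candidates with similar probabilities, at a cost of order $m^2/t^5$ in divergence. This cost falls below $D$ at $t=m^{1/3}$ and below $1$ at $t=m^{2/5}$. Our lower bounds show that no other method does better.

In the proofs, hidden constants and rates of convergence may depend on fixed parameters, such as $\varepsilon$, $\rho$, $\eta$, $w$, and $\lambda$, but not on the distributions involved.

### 4.1 Upper Bounds: Two Ways of Rounding

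Fix $\eta\in(0,1/10)$, take any $P=\mathrm{IAM}(p)$, and write $\sigma_j=\sigma(p_j)$. A candidate is *extreme* if its angle is within $\eta^2$ of $0$ or $\pi$, and *moderate* otherwise. We build separate mixtures for the two kinds and run them independently. This multiplies the numbers of components, and it adds the numbers of parameters and the KL divergences.

**Extreme Candidates.** We apply Lemma 3.2 with $2\lceil\eta t\rceil$ intervals of length $g\le\eta/t$, so that $mg^2\le\eta D/2$. Using at most $2\eta t+4$ parameters, we can get either of the following:

- one component with $\mathrm{KL}(P\|Q)\le\eta D$;
- $\lceil e^{\eta D}\rceil$ components with $\mathrm{KL}(Q\|P)=o(1)$.

**Moderate Candidates.** We sort these candidates by angle and cut them greedily into consecutive *segments*. Each segment has at most $\lceil m/(\eta t)\rceil$ members, whose angles span at most $h/\eta$. Each of the two limits closes at most $\eta t$ segments, so there are at most $2\eta t+1$ of them.

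Put $h'=h/(1-9\eta)$ and $D'=mh'^2/24=D/(1-9\eta)^2$. Each segment $b$ receives its own grid of probabilities, an arithmetic progression with step $h'\min_{j\in b}\sigma_j$, whose shift we choose later. Every $p_j$ will be rounded to one of its two neighbors in this grid. By (1), a segment that spans angle $s$ uses at most $(1+o(1))s/h'+3$ grid points. So, whatever the shifts, the total number of parameters, including those for the extreme candidates, is at most

$$(1+o(1))(1-9\eta)t+3(2\eta t+1)+2\eta t+4,$$

which is below $t$ for large $t$.

The next lemma turns a random rounding into a mixture. It concerns the moderate candidates only, and we write $\|x\|^2=\sum_jx_j^2/\sigma_j^2$. The vector $q$ is the rounded one, and $r$ is an auxiliary unbiased vector.

**Lemma 4.4.** *Let $(r,q)$ be a random pair of vectors, both entrywise within $O(h)$ of $p$, with $\mathbb Er=p$. Suppose that the candidates are partitioned into blocks, and that the restrictions of $r$ to the blocks are independent. Suppose that block $b$ always contributes at most $\beta_b$ to $\|r-p\|^2$, where $\max_b\beta_b=o(1)$. Put*

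$$\Gamma=\tfrac12\sum_{b:\,|b|\ge2}\beta_b^2,\qquad H=\tfrac12\mathbb E\|r-p\|^2,\qquad K=\lceil e^{H+\eta D}\rceil.$$

*Draw $K$ independent copies $(r_k,q_k)$ of $(r,q)$. Let $R$ and $Q$ be the averages of $R_k=\mathrm{IAM}(r_k)$ and of $Q_k=\mathrm{IAM}(q_k)$. Then:*

*(a) $\mathbb E\,\mathrm{KL}(R\|P)\le\Gamma+o(1)$.*

*(b) If $\Gamma=o(D)$, then $\mathbb E\,\mathrm{KL}(P\|Q)\le\frac12\mathbb E\|r-q\|^2+o(D)$.*

*Proof.* (a) Since $H=O(D)$, we can fix a constant $s\in(0,1)$ with $sH\le\eta D/2$. Let $\bar R=\mathbb ER_1$, and draw a vote $X$ from $R_1$. By symmetry, $\mathbb E\,\mathrm{KL}(R\|P)=\mathbb E\ln(R(X)/P(X))$. We apply Jensen's inequality to $R_2,\dots,R_K$, then use $(a+b)^s\le a^s+b^s$ and Jensen's inequality again:

$$\mathbb E\,\mathrm{KL}(R\|P)\le\mathbb E\ln\Big(\frac{\bar R(X)}{P(X)}+\frac{R_1(X)}{KP(X)}\Big)\le\frac1s\ln\bigg(\Big(\mathbb E\frac{\bar R(X)}{P(X)}\Big)^s+K^{-s}\,\mathbb E\Big[\Big(\frac{R_1(X)}{P(X)}\Big)^s\Big]\bigg).$$

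Let $u_j=(r_j-p_j)/\sigma_j$, and let $u'$ be an independent copy of $u$. For the first term, we have

$$\mathbb E\frac{\bar R(X)}{P(X)}=\sum_x\frac{\bar R(x)^2}{P(x)}=\prod_b\mathbb E\prod_{j\in b}(1+u_ju'_j).$$

A singleton block gives the factor $1$. Every other block gives at most $\mathbb E\exp(\sum_{j\in b}u_ju'_j)$. The exponent has mean zero and lies in $[-\beta_b,\beta_b]$, so Hoeffding's lemma bounds this factor by $e^{\beta_b^2/2}$. Hence the first term is at most $e^{s\Gamma}$.

For the second term, Taylor's formula gives

$$r_j^{1+s}p_j^{-s}+(1-r_j)^{1+s}(1-p_j)^{-s}=1+(1+o(1))\tfrac{s(1+s)}2u_j^2.$$

The blocks contribute to $|u|^2$ independently, and each contribution is $o(1)$. Since $\mathbb Ee^Y\le e^{(1+o(1))\mathbb EY}$ whenever $0\le Y\le o(1)$, the second term is at most

$$K^{-s}e^{(1+o(1))s(1+s)H}\le e^{-s(\eta/2-o(1))D}=o(1).$$

Altogether, the bound is $\frac1s\ln(e^{s\Gamma}+o(1))\le\Gamma+o(1)$.

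(b) Fix the drawn copies and let $F(x)=\ln(Q(x)/P(x))$. This is the logarithm of an average of exponentials of affine functions of $x$, whose linear coefficients are $O(h)$. So $F$ extends to a convex, $\ell$-Lipschitz function, with $\ell=O(\sqrt D)$.

Let $Y=\max(F-\mathbb E_PF,0)/\ell$. Integrating (F3) gives $\mathbb E_Pe^{Y^2/4}\le2$. By the Donsker–Varadhan inequality, $\mathbb E_RY^2\le4(\mathrm{KL}(R\|P)+1)$. Since $-\mathbb E_RF=\mathrm{KL}(R\|Q)-\mathrm{KL}(R\|P)$, we obtain

$$\mathrm{KL}(P\|Q)=-\mathbb E_PF\le-\mathbb E_RF+\ell\,\mathbb E_RY\le\mathrm{KL}(R\|Q)+2\ell\sqrt{\mathrm{KL}(R\|P)+1}.$$

By (a), the expectation of the last term is $o(D)$. By joint convexity and (1), we have $\mathbb E\,\mathrm{KL}(R\|Q)\le\mathbb E\,\mathrm{KL}(R_1\|Q_1)\le\frac12\mathbb E\|r-q\|^2+o(D)$. ∎

We apply the lemma to two roundings, each with a parameter $w\in(0,1]$.

**Fixed Grids.** Let $x_j\in[0,1)$ be the position of $p_j$ within its grid cell, measured in grid steps, and put $c=(1-w)/2$. If $x_j\in[c,1-c]$, then we place $r_j$ at position $c$ or $1-c$ of the cell, at random, so that $\mathbb Er_j=p_j$. Otherwise, we let $r_j=p_j$. These choices are independent, and $q_j$ is the grid point closest to $r_j$.

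Measured in grid steps, $\mathbb E(r_j-p_j)^2$ and $(r_j-q_j)^2$ are equal to

$$A(x_j)=\max\big((x_j-c)(1-c-x_j),0\big)\quad\text{and}\quad B(x_j)=\min(x_j,1-x_j,c)^2.$$

Their integrals over $[0,1]$ are $w^3/6$ and $(1-3w^2+2w^3)/12$. Suppose that we shift the grids uniformly and independently. Then each $x_j$ is uniform, and the sums $\sum_jA(x_j)$ and $\sum_jB(x_j)$ have variance $O(m^2/t)=o(m^2)$. So there are shifts for which both sums are within $o(m)$ of their means. We fix such shifts and use singleton blocks. This gives

$$\Gamma=0,\qquad H\le(2w^3+o(1))D',\qquad\tfrac12\mathbb E\|r-q\|^2\le(1-3w^2+2w^3+o(1))D'.\tag{2}$$

**Random Grids.** Here we assume that $t\gg m^{1/3}$. We shift the grids uniformly and independently, afresh for each component. We let $q_j$ be the grid point closest to $p_j$, and we set $r=p+w(q-p)$. Measured in grid steps, $q_j-p_j$ is uniform on $[-\frac12,\frac12]$, so $\mathbb Er=p$. We use the $O(t)$ segments as blocks, with $\beta_b=O(m/t^3)=o(1)$. This gives

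$$\Gamma=O(m^2/t^5)=o(D),\qquad H\le w^2D',\qquad\tfrac12\mathbb E\|r-q\|^2\le(1-w)^2D'.\tag{3}$$

*Proof of the upper bounds in Theorems 4.1–4.3.* For Theorem 4.2, we use one component for the extreme candidates. Let $\rho>0$. In case (a), take $w\in(0,1]$ with $2w^3<\rho$. For small $\eta$, Lemma 4.4(b) and (2) give a mixture with at most $K$ components and loss at most $(1-3w^2+2w^3)D'+\eta D+o(D)$. We let $\eta\to0$, and then $w\to\min(1,(\rho/2)^{1/3})$. Case (b) follows from (3) in the same way, with $w\to\min(1,\sqrt\rho)$. For $\rho=0$, we use a single component, obtained by rounding to the closest points of randomly shifted grids. By (1), its expected loss is at most $(1+o(1))D'+\eta D$, in either range of $t$.

For the other two theorems we take $w=1$, so that $Q=R$, and we use $\lceil e^{\eta D}\rceil$ components for the extreme candidates. By Lemma 4.4(a):

- fixed grids give $\mathrm{KL}(Q\|P)=o(1)$, with $\exp(2D'+2\eta D+o(D))$ components;
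- random grids give $\mathrm{KL}(Q\|P)=O(m^2/t^5)+o(1)$, with $\exp(D'+2\eta D+o(D))$ components.

The latter divergence is $o(1)$ for $t\gg m^{2/5}$. As $\eta$ is arbitrarily small, Pinsker's inequality gives the upper bounds of Theorem 4.1. It is $o(D)$ for $t\gg m^{1/3}$, so for $\rho>\rho^*$ fact (F2) gives $W(P,Q)=o(\sqrt{mD})=o(m/t)$. Finally, rounding each $p_j$ to the midpoint of one of $t$ equal subintervals of $[0,1]$ shows that $\mathrm{dist}(m,t,1)\le m/(2t)$. ∎

### 4.2 Lower Bounds: A Common Inequality

All three lower bounds use the evenly spread IAM. We fix $\eta\in(0,1)$ and keep only the candidates whose angles $\theta_j$ lie in $[\eta,\pi-\eta]$. Removing candidates turns a $(K,t)$-mixture into a $(K,t)$-mixture and does not increase TV, KL, or $W$. Let $P=\mathrm{IAM}(p)$ be the restricted model. The values $\sigma_j=\sigma(p_j)$ are now bounded away from zero.

Let $Q=\sum_k\alpha_kQ_k$ be a $(K,t)$-mixture. Consider a random pair $(Z,X)$ of a component index and a vote. We will choose its distribution separately for each theorem. Let $q$ be the vector of probabilities of $Q_Z$, let $\mu=\mathbb E[X\mid Z]$, and put

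$$\xi_j=\frac{X_j-p_j}{\sigma_j},\qquad u_j=\frac{\mu_j-p_j}{\sigma_j},\qquad\hat u_j=\frac{q_j-p_j}{\sigma_j}.$$

Given $Z$, we call candidate $j$ *regular* if $|u_j|\le\sqrt h$. We cut the candidates into $N$ consecutive *windows*, whose sizes differ by at most one, where $t\ll N\ll m$. Let $\Pi$ be the orthogonal projection that replaces each entry of a vector with the average over its window. We define

$$I=\mathbb E\sum_jd(\mu_j\|p_j),\qquad L=\tfrac12\,\mathbb E\sum_{j\text{ regular}}\min\big(|u_j-\hat u_j|,\,h/\eta\big)^2,\qquad V=\mathbb E|\Pi u|^2.$$

Roughly speaking, $I$ measures what $Z$ reveals about the vote, $L$ measures how badly component $Z$ predicts it, and $V$ measures how much $Z$ biases whole windows. The mutual information of $X$ and $Z$ is at most $\ln K$, so (F1) and the chain rule give

$$I\le\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid Z)\|P)\le\ln K+\mathrm{KL}(\mathrm{law}(X)\|P).\tag{4}$$

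**Lemma 4.5.** *Fix $\lambda>0$, and put $w=1/(1+\lambda)$ and $\kappa=(1-2\eta/\pi)^3/(1+\eta)^2$. Assume that $I=O(D)$. Then:*

*(a) $L+\lambda I\ge(\kappa(1-w)-o(1))D$.*

*(b) If $V=o(D)$, then $L+\lambda I\ge(\kappa(1-w^2)-o(1))D$.*

*Proof.* By (F1), we have $\mathbb E|u|^2=O(D)$. Given $Z$, let $G$ consist of the angles of the entries of $q$ and of all integer multiples of $h/\eta$. Let $\delta(y)$ be the distance from $y$ to $G$. A *gap* is an interval between two consecutive points of $G$. Every gap has length at most $h/\eta$, and at most $(1+\eta)t+1$ points of $G$ lie in $[0,\pi]$.

Put $y_j=\theta(\mu_j)$ and let $j$ be regular. We always have $\delta(y_j)\le h/\eta$. If $|u_j-\hat u_j|\le h/\eta$, then (1) also gives $\delta(y_j)\le(1+o(1))|u_j-\hat u_j|$. Further, (1) gives $(y_j-\theta_j)^2=(2+o(1))d(\mu_j\|p_j)$. Consequently,

$$(2+o(1))(L+\lambda I)\ge\mathbb E\sum_{j\text{ regular}}\big(\delta(y_j)^2+\lambda(y_j-\theta_j)^2\big).\tag{5}$$

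For all reals $y,g,z$, we have $(y-g)^2+\lambda(y-z)^2\ge(1-w)(z-g)^2$. Let $v$ be any real function. Taking $z=\theta+v(\theta)$ and minimizing over $g\in G$, we get

$$\delta(y)^2+\lambda(y-\theta)^2\ge\psi(\theta)+2\lambda v(\theta)(y-\theta),\tag{6}$$

where $\psi(\theta)=(1-w)\,\delta(\theta+v(\theta))^2-\lambda v(\theta)^2$. We choose $v$ using the following claim, which we prove at the end.

**Claim 4.6.** *For $v=0$, the integral of $\psi$ over a gap of length $\gamma$ is $(1-w)\gamma^3/12$. There also is a function $v$, with $|v(\theta)|\le h/\eta$ and Lipschitz constant at most $\max(1,1/\lambda)$, for which it is $(1-w^2)\gamma^3/12$.*

We use the first function for (a), with $c=1-w$, and the second one for (b), with $c=1-w^2$. In both cases $\psi$ is bounded by $O(h^2)$ and is $O(h)$-Lipschitz. Let $\mathbf v$ be the vector with entries $v(\theta_j)$. We substitute (6) into (5) and make three changes, each of which costs $o(D)$ in expectation:

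1. We add the terms $\psi(\theta_j)$ for irregular $j$. There are at most $|u|^2/h$ of them, so the cost is $O(hD)$.
2. For regular $j$, we replace $y_j-\theta_j=u_j+O(u_j^2)$ with $u_j$. The cost is $O(hD)$.
3. We add the terms $2\lambda v(\theta_j)u_j$ for irregular $j$. These have $|u_j|\le u_j^2/\sqrt h$, so the cost is $O(\sqrt h\,D)$.

We obtain

$$(2+o(1))(L+\lambda I)\ge\mathbb E\sum_j\psi(\theta_j)+2\lambda\,\mathbb E\langle\mathbf v,u\rangle-o(D).\tag{7}$$

The angles $\theta_j$ are spaced by $\pi/m$, so $\sum_j\psi(\theta_j)=\frac m\pi\int_\eta^{\pi-\eta}\psi+O(h)$. The two partial gaps at the ends contribute $O(mh^3)=o(D)$. There are at most $(1+\eta)t$ complete gaps, and their total length is $\pi-2\eta-o(1)$. By convexity of $\gamma\mapsto\gamma^3$,

$$\sum_j\psi(\theta_j)\ge\frac m\pi\cdot\frac{c\,(\pi-2\eta)^3}{12(1+\eta)^2t^2}-o(D)=2c\kappa D-o(D).$$

Together with (7), this proves (a). For (b), note that $|\mathbf v|=O(\sqrt D)$. Each window spans an angle of $O(1/N)$ and $v$ is Lipschitz, so $|\mathbf v-\Pi\mathbf v|=O(\sqrt m/N)=o(\sqrt D)$. Therefore

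$$\mathbb E|\langle\mathbf v,u\rangle|\le\mathbb E|\langle\mathbf v,\Pi u\rangle|+\mathbb E|\langle\mathbf v-\Pi\mathbf v,u\rangle|=O(\sqrt{DV})+o(D)=o(D),$$

and (7) gives (b).

We still have to prove Claim 4.6. The case $v=0$ is immediate. For the other one, let $\theta$ lie in a gap of length $\gamma$, at distance $x$ from its closer end. We let $v(\theta)$ point toward the middle of the gap and have absolute value $\min(x/\lambda,\gamma/2-x)$. This function vanishes wherever its direction changes, so it has the required Lipschitz constant. We have $\psi(\theta)=x^2$ for $x\le(1-w)\gamma/2$, and $\psi(\theta)=(1-w)\gamma^2/4-\lambda(\gamma/2-x)^2$ otherwise. As $\lambda w=1-w$, the integral over the gap is

$$\gamma^3\Big(\frac{(1-w)^3}{12}+\frac{(1-w)w}4-\frac{(1-w)w^2}{12}\Big)=\frac{(1-w^2)\gamma^3}{12}.$$

This completes the proof. ∎

### 4.3 Lower Bounds: Log-Likelihood and Hamming Distance

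By the *posterior* of a vote $x$ we mean the distribution that gives index $k$ probability $\alpha_kQ_k(x)/Q(x)$.

*Proof of the lower bounds in Theorems 4.2 and 4.3.* Consider any pair $(Z,X)$ with $X\sim P$. By (4), we have $I\le(\rho+o(1))D$. Lemma 4.5(a) gives

$$L\ge(\kappa(1-w)-\lambda\rho-o(1))D.\tag{8}$$

Next, $u=\mathbb E[\xi\mid Z]$, and $\xi$ has mean zero and identity covariance. So $V\le\mathbb E|\Pi\xi|^2=N$. If $t\ll m^{1/3}$, then $t\ll D$ and we can choose $N$ with $t\ll N\ll D$. In this case Lemma 4.5(b) gives

$$L\ge(\kappa(1-w^2)-\lambda\rho-o(1))D.\tag{9}$$

As $\eta\to0$, we have $\kappa\to1$. For $0<\rho<1$, the choice $w=\sqrt\rho$ makes the coefficient in (8) tend to $(1-\sqrt\rho)^2$. For $0<\rho<2$, the choice $w=(\rho/2)^{1/3}$ makes the coefficient in (9) tend to

$$1-3(\rho/2)^{2/3}+\rho=(1-w)^2(1+2w)>0.$$

For $\rho=0$, we let $\lambda\to\infty$ and both coefficients tend to $1$. It remains to bound $L$ by our two measures.

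For Theorem 4.2, we may assume that $\mathrm{KL}(P\|Q)$ is finite. Draw $X$ from $P$, and then draw $Z$ from the posterior of $X$. The divergence of the law of $(Z,X)$ from the distribution $(k,x)\mapsto\alpha_kQ_k(x)$ is exactly $\mathrm{KL}(P\|Q)$. By the chain rule and (F1),

$$\mathrm{KL}(P\|Q)\ge\mathbb E\sum_jd(\mu_j\|q_j)\ge(1-o(1))L.$$

To see the last inequality, for each regular $j$ move $q_j$ toward $\mu_j$ until $|\mu_j-q_j|\le\sigma_jh/\eta$. This does not increase $d(\mu_j\|q_j)$, and afterward (1) applies.

For Theorem 4.3, take an optimal coupling of $X\sim P$ and $Y\sim Q$, and draw $Z$ from the posterior of $Y$. Then $\mathbb E[Y\mid Z]=q$, and so $\mathbb E\sum_j|\mu_j-q_j|\le W(P,Q)$. Hence

$$L\le\frac h{2\eta}\,\mathbb E\sum_j|u_j-\hat u_j|\le O(h)\cdot W(P,Q).$$

If $\rho<\rho^*$, then we can fix $\eta$ and $\lambda$ so that (8) or (9) gives $L=\Omega(D)$. Thus $W(P,Q)=\Omega(D/h)=\Omega(m/t)$. ∎

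### 4.4 Lower Bounds: Total Variation

For total variation, a quadratic test gives a better bound on $V$. This is what moves the transition from $m^{1/3}$ to $m^{2/5}$.

*Proof of the lower bounds in Theorem 4.1.* Suppose that $\mathrm{TV}(P,Q)\le\varepsilon$. We may assume that $\ln K\le3D$. Let $\omega=\sum_x\min(P(x),Q(x))$, so that $\omega\ge1-\varepsilon$. Draw $X$ from the distribution $\min(P,Q)/\omega$, and draw $Z$ from the posterior of $X$. Then

$$\mathbb P(X=x)\le P(x)/\omega,\qquad\mathbb P(Z=k,X=x)\le\alpha_kQ_k(x)/\omega.\tag{10}$$

The first inequality and (4) give $I\le\ln K+O(1)$. The second one, with the chain rule and (F1), gives $\mathbb E|u-\hat u|^2=O(1)$. So $L=O(1)$ and $\mathbb E|\hat u|^2=O(D)$. Since $(1-w)/\lambda=w$, Lemma 4.5(a) yields $\ln K\ge(\kappa w-o(1))D$. Letting $\eta,\lambda\to0$, we get $\ln K\ge(1-o(1))D$.

Now assume that $t\ll m^{2/5}$, or equivalently $t\ll D^2$. We choose $N$ with $t\ll N\ll\min(D^2,m)$, and we will show that $V=o(D)$.

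Let $M$ be the matrix of $\Pi$ with its diagonal set to zero, and let $S=\xi^{\mathsf T}M\xi$. The operator norm of $M$ is at most $1$, and the sum of its squared entries is at most $N$. Suppose for a moment that the vote is drawn from a single IAM, with normalized deviation $\hat u$ from $p$. Then $\xi=\hat u+\zeta$, where the entries of $\zeta$ are independent and centered, with variance $O(1)$. Thus

$$S-\hat u^{\mathsf T}M\hat u=2\langle M\hat u,\zeta\rangle+\zeta^{\mathsf T}M\zeta$$

has second moment $O(|\hat u|^2+N)$. We apply this to $P$ and to each $Q_k$. By (10), our pair $(Z,X)$ satisfies

$$\mathbb ES^2=O(N),\qquad\mathbb E\,\frac{(S-\hat u^{\mathsf T}M\hat u)^2}{|\hat u|^2+N}=O(1).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,\hat u^{\mathsf T}M\hat u\le\mathbb E|S|+\mathbb E|S-\hat u^{\mathsf T}M\hat u|=O(\sqrt{N+D})=o(D).$$

The diagonal entries of $\Pi$ are $O(N/m)=o(1)$, so $|\Pi\hat u|^2\le\hat u^{\mathsf T}M\hat u+o(1)|\hat u|^2$. It follows that $\mathbb E|\Pi\hat u|^2=o(D)$, and hence

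$$V\le2\,\mathbb E|\Pi\hat u|^2+2\,\mathbb E|u-\hat u|^2=o(D).$$

Since $(1-w^2)/\lambda=w(1+w)$, Lemma 4.5(b) yields $\ln K\ge(\kappa w(1+w)-o(1))D$. Letting $\eta,\lambda\to0$, we get $\ln K\ge(2-o(1))D$. ∎

## 5 Summary

In the worst case, components are an exponentially expensive substitute for parameters. For $1\ll t\ll\sqrt m$, we found the leading-order rate of exchange on both sides of two transitions: at $t=m^{1/3}$ for log-likelihood and Hamming distance, and at $t=m^{2/5}$ for total variation. We leave open the behavior when $t$ is of exactly these orders, as well as the exact exponent for fixed $t\ge3$.
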